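# Clustering Probabilistic Graphs Without Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by clustering an uncertain graph before its edges are revealed. If the $k$ largest components of a possible world contain an $s$ fraction of the nodes in expectation, we show that some fixed $k$-clustering has average connection probability $s^3$, up to logarithmic factors in $1/s$. The bound is independent of $k$ and of the graph, and the exponent is optimal. We prove a corresponding result for the $k$-center problem.

## 1 Introduction

An uncertain graph describes a network whose links are known only through their probabilities. Ceccarello et al. [5] introduced $k$-median and $k$-center problems for such graphs. Each node is assigned to one of $k$ centers, and the goal is to maximize the average or the minimum probability that a node is connected to its own center. Han [8] gave a $(1-1/e)$-approximation for the first problem and a bi-criteria approximation for the second.

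These guarantees compare one fixed clustering with another. They do not say whether any fixed clustering reflects the component structure of the possible worlds. A graph might always split into $k$ large components, but split differently every time. This does happen with correlated edges. If the world is a uniformly random partition into $k$ equal cliques, then every fixed clustering has value at most $1/k+k/n$. We ask whether it can happen with independent edges.

Let $s$ be the expected fraction of nodes in the $k$ largest components. A second-moment argument gives a clustering of value $s^2/k$. We know of no earlier bound that does not decay with $k$. This remains so if $s$ is replaced by the fraction of nodes reached from $k$ fixed seeds, which is the objective of influence maximization [12]. Indeed, [5] remarks that the relation between that problem and clustering is unclear. Recently, de Azevedo and Hennebelle [3] proved that adaptive seeds gain at most a factor $5\sqrt k$ over fixed seeds in undirected graphs. In their problem, nodes are not assigned to seeds.

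The closest work in method is Hutchcroft's two-ghost inequality [9, 10], which builds on [2]. It converts bounds on connection probabilities into bounds on component sizes. It applies to transitive graphs, and its bounds depend on the edge probabilities. We borrow the use of exploration martingales from this line of work, and the ghost field from [1]. Our setting has no symmetry and allows arbitrary edge probabilities.

**Contributions.** We determine the loss up to logarithmic factors in $1/s$.

(1) For the $k$-median problem:

Some fixed $k$-clustering has value $\Omega(s^3/\ln^{12}(e/s))$, and there are instances where the optimum is $O(s^3)$.

(2) For the $k$-center problem:

Suppose that $k$ centers chosen after seeing the world reach each node with probability at least $s$. Then $O(ks^{-3}\ln^{12}(e/s))$ fixed centers connect each node to its own center with probability $\Omega(s^2/\ln^{12}(e/s))$. Both exponents of $s$ are optimal.

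Both results follow from a new inequality for percolation on arbitrary finite graphs (Theorem 3.3).

## 2 Preliminaries

### 2.1 Problem Definitions

Let $G=(V,E)$ be an undirected graph with $n$ nodes. In a possible world, each edge $e$ is present independently with probability $p(e)>0$. We write $K_u$ for the component of $u$, $u\sim v$ if $v\in K_u$, and $u\sim B$ if $K_u$ meets the set $B$. Let $\tau(u,v)=\Pr[u\sim v]$. For $1\le k\le n$, the optima of [5, 8] are

$$\mathrm{OPT}^{\rm med}_k=\max_{|C|=k}\frac1n\sum_{v\in V}\max_{c\in C}\tau(c,v),\qquad \mathrm{OPT}^{\rm cen}_k=\max_{|C|=k}\ \min_{v\in V}\ \max_{c\in C}\tau(c,v).$$

For nonempty $S\subseteq V$ and real $k\ge1$, let $\mathrm{top}_k(S)$ be the expectation of the largest fraction of $S$ covered by at most $k$ components.

**Definition 2.1.** The *hindsight values* are

$$\mathrm{HS}^{\rm med}_k=\mathrm{top}_k(V),\qquad \mathrm{HS}^{\rm cen}_k=\sup_A\ \min_{v\in V}\Pr[v\sim A].$$

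Here $A$ ranges over random sets of at most $k$ nodes that may depend on the world.

Each hindsight value is at least the corresponding optimum. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.

### 2.2 Correlation Inequalities

We use four known inequalities, valid in every uncertain graph.

- **Harris** (see [7]). Two decreasing functions of the world are nonnegatively correlated.
- **BK** (see [7]). The probability that two increasing events occur on disjoint edge sets is at most the product of their probabilities.
- **Van den Berg–Kahn** [4]. Conditioned on $o\not\sim b$, the events $u\sim b$ and $y\sim b$ are nonnegatively correlated.
- **Gladkov** [6, Theorem 6.2], as extended to sets in [3, Lemma 6]. For nodes $y,u$ and a node set $B$,

$$\Pr[y\sim u,\ y\sim B]^2\le 8\Pr[y\sim u]\,\Pr[y\sim B]\,\Pr[u\sim B].\tag{1}$$

## 3 Hindsight in the $k$-median problem

### 3.1 A Cubic Loss Is Unavoidable

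**Theorem 3.1.** *For every $s\in(0,1/2]$ there are arbitrarily large uncertain graphs, each with a fixed set of $k\le s^3n$ nodes to which every node is connected with probability at least $s/4$, such that $\tau(u,v)=O_s(1/n)$ for all $u\ne v$. In these graphs $\mathrm{HS}^{\rm med}_k\ge s/4$ and $\mathrm{OPT}^{\rm med}_k\le s^3$.*

*Proof.* Take $N$ ordinary nodes and $k=\lceil s^3N/2\rceil$ hubs, with $N$ large. Join two ordinary nodes with probability $(1-s)/N$, and join a hub to an ordinary node with probability $1/(sN)$.

A step between two ordinary nodes, either direct or through one hub, has total weight at most
$$\frac{1-s}N+\frac k{(sN)^2}\le\frac{1-s/3}N.$$
Summing over paths gives $\tau(u,v)=O_s(1/N)$ for all $u\neq v$. Hence $\mathrm{OPT}^{\rm med}_k\le k/n+O_s(1/N)\le s^3$.

As $N\to\infty$, the component of an ordinary node among the ordinary nodes converges to a Poisson$(1-s)$ branching process [11]. Each of its nodes is independently adjacent to a hub, with probability tending to $1-e^{-s^2/2}$. So the limiting probability $q$ of reaching a hub satisfies $q=1-e^{-z}$, where $z=(1-s)q+s^2/2$.

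Since $q\ge z-z^2/2$, we have $sq+z^2/2\ge s^2/2$. If $q\le s/4$, then $z\le s/2$ and the left side is at most $3s^2/8$, a contradiction. ∎

For directed graphs, no function of $s$ alone is a lower bound. Give each of $k$ hubs an arc of probability $1/k$ to each of many clients. The hubs reach each client with probability at least $1-1/e$, but every fixed assignment has value at most $1/k+k/n$.

### 3.2 Large Components in Spread Sets

**Definition 3.2.** A set $U\subseteq V$ is *$(m,\alpha)$-spread* if
$$\sum_{v\in Z}\tau(u,v)\le\alpha\max\{m,|Z|\}\qquad\text{for all }u\in U\text{ and }Z\subseteq U.$$

This property is preserved by passing to subsets and by increasing $m$. Paths may use nodes outside $U$.

**Theorem 3.3.** *If $0<\alpha\le1$ and $U$ is a nonempty $(m,\alpha)$-spread set, then*
$$\frac1{|U|}\sum_{u\in U}\Pr\big[\,|K_u\cap U|\ge m\,\big]\lesssim\sqrt\alpha\,\ln^6(e/\alpha).$$

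We may assume that $\alpha$ is below a sufficiently small absolute constant, and we put $L=\ln(1/\alpha)$. For a set $S$ and $x>0$, define
$$N_u=|K_u\cap S|,\qquad h_u(x)=\mathbb E\big[1-e^{-xN_u}\big],\qquad \bar h_S(x)=\frac1{|S|}\sum_{u\in S}h_u(x).$$
Thus $h_u(x)$ is the probability that $u$ reaches a marked node, when each node of $S$ is marked with probability $1-e^{-x}$.

Theorem 3.3 is immediate from the following two lemmas, which are proved in Appendix B.

**Lemma 3.4.** *If $S$ is nonempty and $(m,\alpha)$-spread, then*
$$\frac1{|S|}\sum_{u\in S}\Pr[N_u\ge m]\lesssim\bar h_S(\alpha^{120}/m)+\sqrt\alpha\,L^6.$$

**Lemma 3.5.** *If $U$ is nonempty and $(m,\alpha)$-spread, then $\bar h_U(\alpha^{120}/m)\lesssim\sqrt\alpha\,L^6$.*

The idea is to explore one component edge by edge. Each node that it absorbs had its own chance of reaching a mark, and in a spread set these chances are nearly uncorrelated. A large unmarked component therefore forces large fluctuations in the conditional probability of reaching a mark. That probability is a bounded martingale, so such components are rare.

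This argument proves Lemma 3.4, which covers component sizes within a factor $\alpha^{-O(1)}$ of $m$. Lemma 3.5 covers all larger sizes by a recursion from $k$ components to $\sqrt k$ components. The recursion is what removes the dependence on $k$ and $n$.

### 3.3 A Cubic Loss Suffices

Fix a small absolute constant $c>0$, and for $s\in(0,1]$ put
$$\alpha(s)=c\,s^2/\ln^{12}(e/s).$$
We choose $c$ so that the bound in Theorem 3.3, including its constant, is at most $s/4$ for both $\alpha=\alpha(s)$ and $\alpha=2\alpha(s)$.

**Theorem 3.6.** *For every uncertain graph and every $k$, the value $s=\mathrm{HS}^{\rm med}_k$ satisfies*
$$\frac{c\,s^3}{8\ln^{12}(e/s)}\le\mathrm{OPT}^{\rm med}_k\le s.$$

*Proof.* Let $\alpha=\alpha(s)$ and $m=\lfloor sn/(4k)\rfloor$. If $m=0$, the centers alone give $\mathrm{OPT}^{\rm med}_k\ge k/n>s/4$. So assume $m\ge1$, which gives $m\ge sn/(8k)$.

Start with $U=V$. If $U$ is not $(m,\alpha)$-spread, there are $u\in U$ and $Z\subseteq U$ with $|Z|\le m$ and $\sum_{v\in Z}\tau(u,v)>\alpha m$. (From a larger violating set, keep the $m$ best nodes.) Since $\tau(u,u)=1$, we may assume $u\in Z$. Make $Z$ a cluster with center $u$, remove it from $U$, and repeat.

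If this succeeds $k$ times, then $\mathrm{OPT}^{\rm med}_k\ge k\alpha m/n\ge\alpha s/8$, as required.

Otherwise we reach a spread set $U$ after removing at most $km$ nodes. Any $k$ components contain at most $km$ removed nodes. Those with fewer than $m$ nodes of $U$ contain at most $km$ nodes of $U$ in total. Theorem 3.3 then gives $sn\le2km+sn/4\le3sn/4$, a contradiction. ∎

Consequently, the greedy algorithm of [8] attains this bound up to a factor $1-1/e$.

## 4 Hindsight in the $k$-center problem

Assume a connectivity oracle, and consider the farthest-first procedure used in [8]. It repeatedly adds the node whose best connection probability to the current centers is smallest.

**Theorem 4.1.** *Let $s=\mathrm{HS}^{\rm cen}_k>0$. After choosing at most*
$$\frac{2k}{s\,\alpha(s)}=O\big(ks^{-3}\ln^{12}(e/s)\big)$$
*centers, the farthest-first procedure has given every node a center to which it is connected with probability greater than $\alpha(s)$.*

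*Proof.* Let $\alpha=\alpha(s)$. Run the procedure until the conclusion holds, and let $U$ be the set of centers. Distinct $u,v\in U$ have $\tau(u,v)\le\alpha$. So $\sum_{v\in Z}\tau(u,v)\le1+\alpha|Z|$ for $u\in U$ and $Z\subseteq U$, and $U$ is $(1/\alpha,2\alpha)$-spread.

By Theorem 3.3, any $k$ centers chosen with hindsight reach at most $k/\alpha+s|U|/4$ nodes of $U$ in expectation. Hence $s|U|\le k/\alpha+s|U|/4$. ∎

Neither exponent can be improved.

- **Number of centers.** In the graphs of Theorem 3.1 we have $\mathrm{HS}^{\rm cen}_k\ge s/4$. Every clustering with fewer than $n$ centers has minimum connection probability $O_s(1/n)$, and $n\ge k/s^3$.
- **Connection probability.** The graph $G(n,(1+s)/n)$ has, with high probability, one component of size $(\theta+o(1))n$ with $\theta=\Theta(s)$, and all others have size $o(n)$ [11]. Thus $\mathrm{HS}^{\rm cen}_1\ge\theta-o(1)$, while $\tau(u,v)\to\theta^2$ for $u\ne v$.

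## 5 Conclusion

In an undirected graph with independent edges, large components can always be partly predicted. The worst-case $k$-median optimum is the cube of the hindsight value, up to logarithmic factors, uniformly in $k$ and $n$. We do not know whether those factors can be removed.

## Appendix A: Missing Lemmas

**The exploration.** Fix $S\subseteq V$, $x>0$ and a root $o\in S$. Attach a new leaf to each node of $S$ by an edge of probability $1-e^{-x}$, and let $B$ be the set of these leaves. For $u\in S$, write $h_u=h_u(x)=\Pr[u\sim B]$ and $\pi_u=\Pr[o\sim u,\ o\not\sim B]$. Then
$$\sum_{u\in S}\pi_u=\mathbb E\big[N_oe^{-xN_o}\big]\le\frac1{ex},\qquad\mathbb E\big[(xN_o)^2;\ o\not\sim B\big]\le1.\tag{2}$$

Replace each edge by a long path whose edge probabilities are equal and have the original probability as their product. This preserves the joint law of all connections between existing nodes. We may therefore assume that every edge has probability at least $1-\xi$, where $\xi>0$ is chosen after all other parameters and is as small as needed. From now on $G$ denotes this enlarged graph.

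Let $X_0=\{o\}$. At time $t$, reveal the first unrevealed edge $e$ that joins $X_t$ to a node $y\notin X_t$, and add $y$ if $e$ is present. When no such edge remains, $X_t=K_o$ and the process is frozen. Time $\infty$ refers to this final state. Write $\Pr_t$, $\mathbb E_t$ and $\mathrm{Cov}_t$ for conditioning on the history.

For an event $\mathcal A$, put
$$\partial_t[\mathcal A]=\Pr\nolimits_t[\mathcal A\mid e\text{ present}]-\Pr\nolimits_t[\mathcal A\mid e\text{ absent}].$$
Let $\nu_t=p(e)(1-p(e))$, with $\nu_t=0$ after the end. Finding an edge present changes $\Pr_t[\mathcal A]$ by at most $\xi$.

For stopping times $T\le T'$ and events $\mathcal A,\mathcal A'$ specified by time $T$, orthogonality of martingale increments gives
$$\mathbb E_T\big[(\Pr\nolimits_{T'}[\mathcal A]-\Pr\nolimits_T[\mathcal A])(\Pr\nolimits_{T'}[\mathcal A']-\Pr\nolimits_T[\mathcal A'])\big]=\mathbb E_T\sum_{T\le t<T'}\nu_t\,\partial_t[\mathcal A]\,\partial_t[\mathcal A'].\tag{3}$$

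Let $Q_t=\Pr_t[o\not\sim B]$. For a parameter $\varepsilon\in(0,1)$, let $\rho$ be the first time that $Q_t<\varepsilon$, with $\rho=\infty$ if there is none. Then $\Pr[o\not\sim B,\ \rho<\infty]\le\varepsilon$, and $\rho=\infty$ implies $o\not\sim B$.

Finally, for a family $\mathcal C$ of node sets that all meet $B$, define
$$I_t=\partial_t[o\sim B],\qquad J^u_t=\partial_t[o\sim u],\qquad D^u_t(\mathcal C)=-\partial_t[u\not\sim o,\ K_u\in\mathcal C].$$

**Lemma A.1.** *At every time, $\mathrm{Cov}_t(\mathbf 1_{o\sim u},\mathbf 1_{o\sim v})\le\tau(u,v)$.*

*Proof.* We may assume $u,v\notin X_t$. If both events occur, take present paths from $u$ and from $v$ up to their first visits to $X_t$. These paths use only unrevealed edges. Either they are edge-disjoint, or $u\sim v$ in $G-X_t$. By BK, the first case has probability at most $\Pr_t[o\sim u]\Pr_t[o\sim v]$. The second has probability at most $\tau(u,v)$. ∎

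**Lemma A.2.** *The quantities $I_t$, $J_t^u$ and $D_t^u(\mathcal C)$ are nonnegative. For $t<\rho$ the following hold.*

*(a) Suppose families $\mathcal C_u$ are given for some nodes $u$, and each set $C$ satisfies $u\in C\in\mathcal C_u$ for at most $\ell$ of these nodes. Then $\sum_uD^u_t(\mathcal C_u)^2\le\ell I_t^2/\varepsilon^2$.*

*(b) If $\mathcal C$ consists of all sets meeting $B$, then $D^u_t(\mathcal C)^2\le8h_uJ^u_tI_t/\varepsilon$.*

*Proof.* Let $\Lambda$ be the component of $o$ when $e$ is deleted. Given the history and $\Lambda$, the edges of $H=G-\Lambda$ have their original law. Interpret probabilities in $H$ as zero when $y\in\Lambda$.

Adding $e$ merges $\Lambda$ with the component of $y$ and changes no other component. Hence
$$J^u_t=\mathbb E_t\Pr\nolimits_H[y\sim u],\qquad D^u_t(\mathcal C)=\mathbb E_t\Pr\nolimits_H[u\in K_y\in\mathcal C],$$
$$I_t=\mathbb E_t\big[\mathbf 1_{\Lambda\cap B=\emptyset}\,\Pr\nolimits_H[y\sim B]\big].$$
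Let $I'=\mathbb E_t\Pr_H[y\sim B]$. Both factors in the formula for $I_t$ are decreasing functions of the world, so Harris gives $I_t\ge Q_tI'\ge\varepsilon I'$.

In (a), each $D^u_t(\mathcal C_u)$ is at most $I'$, and their sum is at most $\ell I'$. In (b), apply (1) in $H$, using $\Pr_H[u\sim B]\le h_u$. Cauchy–Schwarz then gives $D^u_t(\mathcal C)^2\le8h_uJ^u_tI'$. ∎

**Lemma A.3.** *For $u\in S$ and $\eta\in(0,1)$, let $T_u$ be the first $t<\rho$ with $\Pr_t[u\sim B\mid o\not\sim B]\le h_u-\eta$, or $\infty$ if there is none. Then*
$$\Pr[T_u<\infty]\le8\pi_u/(\varepsilon\eta)^2.$$
*Moreover, if $0<T_u<\infty$, then $\Pr_{T_u}[u\sim B,\ o\not\sim B]\ge Q_{T_u}(h_u-\eta)-\xi$.*

*Proof.* We may assume $Q_0\ge\varepsilon$. Let $R_t$ be the probability that $u\sim B$ in $G-X_t$, which is zero if $u\in X_t$. It is nonincreasing and at most $h_u$.

Put $\delta=\varepsilon\eta/2$, and let $T$ be the first time that $Q_t<\delta$, or $\infty$. Since $Q_t$ decreases only when an edge is found present, $Q_T\ge\delta/2$. Define
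$$\zeta=\Pr\nolimits_T[\,o\sim u,\text{ and }u\not\sim B\text{ in }G-X_T\,].$$
Then $\Pr_T[u\sim B]\le R_T+\zeta$.

We claim that $\Pr_T[o\sim u,\ o\not\sim B]\ge Q_T\zeta$. This is clear if $u\in X_T$. Otherwise, condition on the component $C$ of $u$ in $G-X_T$ and on all edges touching $C$. This determines the event defining $\zeta$. On that event, $o\sim B$ holds only if it holds with $C$ deleted, which has conditional probability at most $1-Q_T$. This proves the claim.

Taking expectations gives
$$\mathbb E[h_u-R_T]\le\mathbb E\zeta\le2\pi_u/\delta.$$

On $\{T_u<\infty\}$ we have $T>T_u$. Also $\Pr_\infty[u\sim B,\ o\not\sim B]=R_\infty\mathbf 1_{o\not\sim B}$. Hence
$$\begin{aligned}2\delta&\le\mathbb E_{T_u}\big[(h_u-R_\infty)\mathbf 1_{o\not\sim B}\big]\\&\le\mathbb E_{T_u}[h_u-R_T]+\Pr\nolimits_{T_u}[o\not\sim B,\ T<\infty]\\&\le\mathbb E_{T_u}[h_u-R_T]+\delta.\end{aligned}$$
It follows that $\delta\Pr[T_u<\infty]\le2\pi_u/\delta$, which is the first assertion.

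For the second, condition on the history, delete $e$, and contract $B$ to one node. The van den Berg–Kahn inequality gives
$$\Pr\nolimits_t[u\sim B\mid o\not\sim B,\ y\not\sim B]\le\Pr\nolimits_t[u\sim B\mid o\not\sim B]$$
in this graph. In the original graph, these are the values of $\Pr_{t+1}[u\sim B\mid o\not\sim B]$ when $e$ is present and absent, respectively. The value at time $t$ is a weighted average of the two, so it cannot decrease when $e$ is found absent.

Thus the step leading to $T_u$ found an edge present. Such a step does not increase $Q_t$, and it changes $\Pr_t[u\sim B,\ o\not\sim B]$ by at most $\xi$. ∎

**Lemma A.4.** *Let $0<\eta\le1/2$ and $\sigma\ge0$. Suppose that $\mathrm{top}_{\eta^{-19}}(S')\le\sigma$ for every $S'\subseteq S$ with $|S'|\ge\eta/x$. Then $S^+=\{u\in S:h_u(x)\ge\sigma+3\eta\}$ satisfies*
$$\sum_{u\in S^+}x\,h_u'(x)\le4\eta|S|.$$

*Proof.* We have $h_u'(x)=\sum_{o\in S}\Pr[o\sim u,\ o\not\sim B]$. So it suffices to show, for each root $o\in S$, that $S'=K_o\cap S^+$ satisfies
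$$x\,\mathbb E\big[|S'|;\ o\not\sim B\big]\le4\eta.\tag{4}$$

Take $\varepsilon=\eta^2$ and $\ell=\eta^{11}/x$. With $T_u$ as in Lemma A.3, let $A=\{u\in S^+:T_u<\infty\}$. Order $A$ by $T_u$, breaking ties by node ID, and let $A_u$ be the initial segment ending with $u$. At time $T_u$ define
$$\mathcal C_u=\{C:\ C\cap B\ne\emptyset,\ |C\cap A_u|\le\ell\},\qquad W^u_t=\Pr\nolimits_t[u\not\sim o,\ K_u\in\mathcal C_u]\quad(t\ge T_u).$$
Each set $C$ has $u\in C\in\mathcal C_u$ for at most $\ell$ nodes $u$, as is seen by considering the last such $u$. By (3) and Lemma A.2(a),
$$\mathbb E\sum_{u\in A}(W^u_\rho-W^u_{T_u})^2\le\ell\eta^{-4}\,\mathbb E\sum_t\nu_tI_t^2\le\ell\eta^{-4}.\tag{5}$$

We next bound $W^u_{T_u}$ from below. Let $g_u$ be the probability that, in a fresh world, the component of $u$ contains more than $\ell$ nodes of the realized set $A$. Let $g_u^0\le g_u$ be the same probability with $A_u$ in place of $A$.

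Given the whole exploration, the component of a node $u\notin K_o$ is distributed as in $G-K_o$. Therefore
$$\Pr\nolimits_{T_u}[u\not\sim o,\ o\not\sim B,\ |K_u\cap A_u|>\ell]\le Q_{T_u}\,g^0_u.$$
If $T_u>0$, Lemma A.3 gives $W^u_{T_u}\ge Q_{T_u}(h_u-\eta-g_u)-\xi$.

If $T_u=0$, then $\mathcal C_u$ is deterministic, and $W^u_0\ge h_u-g_u-\Pr[u\in K_o\in\mathcal C_u]$. The last terms sum to at most $\ell$ over all such $u$.

Since $W^u_{T_u}\ge0$, in both cases we obtain
$$W^u_{T_u}\ge\varepsilon(h_u-\eta-g_u)-\xi-\beta_u,\qquad\text{where }\beta_u\ge0\text{ and }\sum_u\beta_u\le\ell.\tag{6}$$

Let $\mathcal E$ be the event that $\rho=\infty$, $|A|\le\eta^{-8}/x$ and $|S'|\ge\eta/x$. On $\mathcal E$, every $u\in S'$ belongs to $A$ and has $W^u_\infty=0$. At most $\eta^{-19}$ components of a fresh world contain more than $\ell$ nodes of $A$. So the hypothesis gives $\sum_{u\in S'}g_u\le\sigma|S'|$. By (6),
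$$\sum_{u\in S'}W^u_{T_u}\ge(2\eta^3-\xi-\eta^{10})|S'|\ge\eta^3|S'|.$$
Thus $\sum_{u\in S'}(W^u_{T_u})^2\ge\eta^6|S'|$ on $\mathcal E$, and (5) gives $x\,\mathbb E[|S'|;\mathcal E]\le\eta$.

The case $|S'|<\eta/x$ contributes at most $\eta$ to (4). Finally, Lemma A.3 and (2) give $\mathbb E|A|\le3\eta^{-6}/x$. So the event that $o\not\sim B$ and either $\rho<\infty$ or $|A|>\eta^{-8}/x$ has probability at most $4\eta^2$. By Cauchy–Schwarz and (2), it contributes at most $2\eta$. This proves (4). ∎

## Appendix B: Missing Proofs

### B.1 Proof of Lemma 3.4

Put $x_1=\alpha^{120}/m$ and $H_u=\Pr[N_u\ge m]$, and let $s$ be the average of $H_u$ over $S$. We may assume $s\ge\sqrt\alpha$ and $s\ge160\,\bar h_S(x_1)$. We show that $s\lesssim\sqrt\alpha L^6$.

**Choosing the marks and the root.** Discard the nodes with $H_u<s/4$ or $H_u<40h_u(x_1)$. They account for at most half of $\sum_uH_u$.

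We have $h_u(2x)\le2h_u(x)$, and $h_u(x)\ge H_u/2$ for $x\ge1/m$. So each remaining node has a value $x=2^ix_1<1/m$, with $i\ge0$, such that $H_u/80<h_u(x)\le H_u/40$.

Group these nodes by $x$ and by the dyadic range of $h_u(x)$. There are $O(L^2)$ groups. We obtain $x\ge x_1$, $h\ge s/640$ and a set $U'\subseteq S$ such that
$$h\le h_u(x)<2h\ \text{ and }\ H_u\ge40h\quad(u\in U'),\qquad\sum_{u\in U'}H_u\ge\frac{c_1s|S|}{L^2},$$
where $c_1>0$ is absolute.

Let $m'=c_1m/(2L^2)$. The expected number of components with at least $m$ nodes of $S$ is at most $s|S|/m$. Those with fewer than $m'$ nodes of $U'$ therefore account for at most half of $\sum_{u\in U'}H_u$. So some $o\in U'$ has $\Pr[|K_o\cap U'|\ge m']\ge20h$.

Run the exploration with this $x$ and $o$, and with $\varepsilon=7/8$. The martingale $1-Q_t$ starts below $2h$, so $\Pr[\rho<\infty]\le16h$. Hence
$$\Pr\big[\rho=\infty,\ |K_o\cap U'|\ge m'\big]\ge4h.\tag{7}$$

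**Choosing a threshold.** Let $W^u_t=\Pr_t[u\not\sim o,\ u\sim B]$. Since $S$ is spread and $h\ge\sqrt\alpha/640$, at most $4\alpha m/h\le m'/2$ nodes $u\in U'$ have $\tau(o,u)\ge h/4$. Let $U''$ consist of the other nodes of $U'$. They satisfy $W^u_0>\frac34h_u$.

Let $r=\lceil C_1L^2\rceil$, where $C_1$ is a large absolute constant. For $0\le j\le r$, let $T^u_j$ be the first $t<\rho$ with
$$W^u_t\le\Big(\frac34-\frac j{2r}\Big)h_u,$$
or $\infty$ if there is none. Put
$$A_j=\{u\in U'':T^u_j<\infty\},\quad a_j=|A_j|/m',\quad\varphi_j=\ln(1+a_j),\quad\Phi_j=\mathbb E\varphi_j.$$
The sets $A_j$ decrease with $j$, and they contain $K_o\cap U''$ when $\rho=\infty$. By (7), $\Phi_j\ge4h\ln(3/2)\ge h$.

At time $T^u_0$ we have $\Pr_t[u\sim B\mid o\not\sim B]\le\frac87W^u_t\le h_u-h/7$. Lemma A.3 with $\eta=h/7$, together with (2), gives
$$\mathbb Ea_0\le\frac{512}{h^2xm'}\le\alpha^{-122}.$$
By Jensen's inequality, $\Phi_0\le123L$.

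Splitting at $a_j=\alpha^{-250}$ gives $\varphi_j^2\le251L\varphi_j+\alpha^{125}a_j$. As $\Phi_j\ge h\ge\alpha^3$, it follows that
$$\mathbb E\varphi_j^2\lesssim L\Phi_j.\tag{8}$$
By Cauchy–Schwarz and (8),
$$\mathbb E\frac{a_j}{1+a_j}\ge\mathbb E\frac{\varphi_j}{1+\varphi_j}\ge\frac{\Phi_j^2}{\mathbb E[\varphi_j(1+\varphi_j)]}\gtrsim\frac{\Phi_j}L,$$
with a constant that does not depend on $C_1$.

Since $\Phi_r/\Phi_0\ge\alpha$, some $j<r$ has $\Phi_{j+1}\ge\alpha^{1/r}\Phi_j\ge(1-L/r)\Phi_j$. Fix this $j$. Using $(a_j-a_{j+1})/(1+a_j)\le\varphi_j-\varphi_{j+1}$ and taking $C_1$ large, we get
$$\mathbb E\frac{a_{j+1}}{1+a_j}\gtrsim\frac{\Phi_j}L.\tag{9}$$

**The covariance estimate.** Order $A_j$ by $T^u_j$, breaking ties by node ID. Give its $i$-th node the weight $w_u=1/(m'+i)$, which is known at time $T^u_j$. Then
$$\sum_{u\in A_j}w_u\le\varphi_j,\qquad\sum_{u\in A_{j+1}}w_u\ge\frac{a_{j+1}}{1+a_j}.$$
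Define
$$\Xi=\sum_{u\in A_j}w_u\big(\mathbf 1_{o\sim u}-\Pr\nolimits_{T^u_j}[o\sim u]\big).$$

We first bound $\mathbb E\Xi^2$. For $u\in S$, the spread property gives
$$\sum_{v\in A_j}w_v\tau(u,v)=\int_0^{1/m'}\sum_{v:\,w_v>z}\tau(u,v)\,dz\le\alpha\Big(\frac m{m'}+\varphi_j\Big).$$
Expand $\Xi^2$, and condition the term for $u,v$ on time $\max\{T^u_j,T^v_j\}$. Lemma A.1 and (8) yield
$$\mathbb E\Xi^2\le\mathbb E\sum_{u,v\in A_j}w_uw_v\tau(u,v)\le\alpha\,\mathbb E\big[\varphi_j(m/m'+\varphi_j)\big]\lesssim\alpha L^2\Phi_j.\tag{10}$$

Next we bound the covariance of $\Xi$ with $\mathbf 1_{o\sim B}$. Write $T^u=T^u_j$ and $\widetilde T^u=\min\{T^u_{j+1},\rho\}$. Apply (3), discard the nonnegative terms with $t\ge\widetilde T^u$, and then apply Lemma A.2(b) and (3) again:
$$\mathbb E[\Xi\,\mathbf 1_{o\sim B}]=\mathbb E\sum_{u\in A_j}w_u\sum_{t\ge T^u}\nu_tJ^u_tI_t\ge\frac1{19h}\,\mathbb E\sum_{u\in A_j}w_u\big(W^u_{\widetilde T^u}-W^u_{T^u}\big)^2.$$

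By Lemma A.2, $W^u_t$ decreases only when an edge is found present, and hence by at most $\xi$ per step. Also $T^u>0$. So for $u\in A_{j+1}$,
$$W^u_{T^u}-W^u_{\widetilde T^u}\ge\frac h{2r}-\xi\ge\frac h{3r}.$$
With (9), this gives
$$\mathbb E[\Xi\,\mathbf 1_{o\sim B}]\gtrsim h\Phi_j/L^5.\tag{11}$$

Finally, Cauchy–Schwarz gives $\mathbb E[\Xi\,\mathbf 1_{o\sim B}]^2\le2h\,\mathbb E\Xi^2$. Combining this with (10) and (11), we get $h\Phi_j\lesssim\alpha L^{12}$. Since $\Phi_j\ge h\ge s/640$, we conclude that $s\lesssim\sqrt\alpha L^6$. ∎

### B.2 Proof of Lemma 3.5

We begin with two observations about a nonempty set $S$. First, for every $z>0$,
$$\mathrm{top}_k(S)\le\frac{kz}{|S|}+\frac1{|S|}\sum_{u\in S}\Pr[N_u\ge z].\tag{12}$$

Second, suppose that the hypothesis of Lemma A.4 holds for all $x\in(x_0,x_1]$, with a fixed $\sigma$ and a continuous $\eta(x)\le\eta^*$. Suppose also that $x_0|S|\le\eta^*$. The function
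$$\frac1{|S|}\sum_{u\in S}\big(h_u(x)-\sigma-3\eta^*\big)_+$$
vanishes at $x_0$, because $h_u(x)\le x|S|$. By Lemma A.4, its derivative is at most $4\eta(x)/x$ almost everywhere. Hence
$$\bar h_S(x_1)\le\sigma+3\eta^*+4\int_{x_0}^{x_1}\eta(x)\,\frac{dx}x.\tag{13}$$

For real $k\ge k_0:=\alpha^{-20}$, define
$$\sigma(k)=\max\{\mathrm{top}_k(S):\ S\subseteq U,\ |S|\ge k^3m\},$$
with $\sigma(k)=0$ if there is no such set. We claim that
$$\sigma^*:=\sup_{k\ge k_0}\sigma(k)\lesssim\sqrt\alpha L^6.\tag{14}$$

Suppose first that $k<k_0^2$. Given $S\subseteq U$ with $|S|\ge k^3m$, put $z=\sqrt\alpha|S|/k\ge m$. Then $S$ is $(z,\alpha)$-spread, and
$$\bar h_S(\alpha^{120}/z)\le\alpha^{120}|S|/z\le\alpha^{79}.$$
Lemma 3.4 and (12) give $\sigma(k)\lesssim\sqrt\alpha L^6$.

Now suppose that $k\ge k_0^2$. Given $S\subseteq U$ with $|S|\ge k^3m$, take
$$\eta=k^{-1/38},\qquad x_0=\frac\eta{|S|},\qquad x_1=\frac k{\eta^2|S|}.$$
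We have $\eta^{-19}=\sqrt k$. For $x\le x_1$ we also have $\eta/x\ge\eta^3k^2m\ge k^{3/2}m$. So (13) applies with $\sigma=\sigma(\sqrt k)$, and
$$\bar h_S(x_1)\le\sigma(\sqrt k)+O(\eta\ln k).$$
For $z=\eta|S|/k$ we have $\Pr[N_u\ge z]\le h_u(x_1)+e^{-1/\eta}$. Thus (12) gives
$$\sigma(k)\le\sigma(\sqrt k)+O(k^{-1/40}).$$
Iterate until the argument falls in $[k_0,k_0^2)$. The errors sum to $O(k_0^{-1/20})=O(\alpha)$, which proves (14).

Finally, take $S=U$, $x_0=0$, $x_1=\alpha^{120}/m$ and $\eta(x)=(xm)^{1/60}\le\alpha^2$. Then $\eta^{-19}\ge k_0$ and $\eta/x=\eta^{-59}m\ge(\eta^{-19})^3m$. So (13) applies with $\sigma=\sigma^*$, and
$$\bar h_U(x_1)\le\sigma^*+243\alpha^2\lesssim\sqrt\alpha L^6.\qquad∎$$
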